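# An Optimal Convex Relaxation for Learning the Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how closely a convex set can follow the ridge solution path. Pelckmans, Suykens and De Moor enclosed the path in a polytope and bounded the distance from that polytope to the path by the range of the inverse spectrum. We compute, for every spectrum, the smallest worst-case distance that any convex relaxation can have. It is attained by an explicit simplex, so with the fewest possible inequalities, and it is always below one eighth of the earlier bound. For each individual right-hand side the simplex is optimal up to a factor $\sqrt2$. We also find the exact error of rounding the convex hull to averages of $k$ ridge solutions. Over all dimensions and condition numbers, its worst case is $e^{-2\pi\sqrt k+O(\log k)}$ times the inverse of the smallest eigenvalue.

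## 1 Introduction

Tikhonov regularization and ridge regression [8] both depend on a parameter that has to be learned from the data, most often by cross-validation (CV). The CV criterion need not be quasiconvex in this parameter [19]. It can be minimized by certified grid search [11] or, for the squared loss, by isolating the roots of a polynomial [18]. Alternatively, one can average several ridge estimators by a convex procedure [3].

Pelckmans, Suykens and De Moor [13] (see also [14]) proposed to replace the set of ridge solutions by a convex set containing it. Tuning with any convex loss then becomes one convex program, whose quality depends on how far a relaxed solution can lie from a true one. Their main result [13, Proposition 2] bounds this distance, for a particular polytope, by

$$\kappa'\|v\|_2,\qquad \kappa'=\frac1{s_1}-\frac1{s_M}.$$

Here $v$ is the right-hand side of the linear system, and $s_1<\dots<s_M$ are the distinct eigenvalues of its matrix at the smallest allowed ridge. Tran [20] obtains the same bound with $O(M)$ inequalities. We know of no sharper bound and of no lower bound.

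This paper replaces $\kappa'$ by the optimal constant

$$\Delta_1=\max_{i<j}\frac{\sqrt{s_j}-\sqrt{s_i}}{(\sqrt{s_j}+\sqrt{s_i})(s_i+s_j)}<\min\left\{\frac{\kappa'}8,\ \frac{0.0675}{s_1}\right\}.\tag{1}$$

The results are the following.

- (Distance): No convex relaxation has a constant below $\Delta_1$. Adding $M-1$ linear inequalities to the polytope of [13] attains it (Theorem 1).
- (Size): A simplex with $M+1$ facets attains it too, and no bounded relaxation has fewer facets.
- (Individual instances): For every $v$, both polytopes are within a factor $\sqrt2$ of the best convex relaxation for that $v$.
- (Several ridges): The convex hull lies at an explicit distance $\Delta_k$ from the averages of $k$ ridge solutions. The rounding is itself a convex program (Theorem 2).
- (Large problems): The worst case of $s_1\Delta_k$ over all spectra lies between $e^{-2\pi\sqrt k}/(2k)$ and $Ce^{-2\pi\sqrt k}$ (Proposition 4).

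Several tools are classical. The simplex is the control polytope of the path viewed as a rational Bézier curve [6], and its vertices also occur in volume sampling [17]. Theorem 2 uses Chebyshev–Markov rational functions [4], together with zero counting as in the theory of moment spaces [10] and of $n$-widths [15]. Averaging $k$ ridges is a constrained form of rational approximation to Markov functions, where geometric and root-exponential rates are familiar [1, 5, 7, 12]. To our knowledge, the optimality of the two polytopes and the exact values $\Delta_k$ are new.

Section 2 treats the solution set in the abstract. Section 3 applies the results to validation and CV, and Section 4 evaluates the constants on examples.

## 2 Relaxing the Ridge Solution Set

Let $\Omega\in\mathbb R^{N\times N}$ be symmetric positive semi-definite, and fix $\gamma_0\ge0$ with $\Omega+\gamma_0I_N$ invertible. Let $0<s_1<\dots<s_M$ be the distinct eigenvalues of $\Omega+\gamma_0I_N$, with spectral projectors $\Pi_i$. We assume $M\ge2$, since otherwise the path is a segment.

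**Definition 1 (Solution sets)** *For $f\in\mathbb R^M$ and $v\in\mathbb R^N$ put $u_f=\sum_if_i\Pi_iv$. For $t\in[0,\infty]$ put*

$$\lambda(t)=\left(\frac1{s_1+t},\dots,\frac1{s_M+t}\right),\qquad\lambda(\infty)=0,$$

*so that $u_{\lambda(t)}$ solves $(\Omega+\gamma I_N)u=v$ for $\gamma=\gamma_0+t$. The path is $\mathcal S=\{\lambda(t):t\in[0,\infty]\}$. Its convex hull is $\mathcal H$, and $\mathcal S_k$ is the set of convex combinations of at most $k$ points of $\mathcal S$.*

Including the two endpoints makes these sets compact and changes no distance below. For positive weights $\rho_i$ write $\|f\|=\max_i\rho_i|f_i|$. With unit weights this is the operator norm of $v\mapsto u_f$, the quantity estimated in [13]. For $\mathcal C\subset\mathbb R^M$ define

$$d(\mathcal C)=\sup_{f\in\mathcal C}\min_t\|f-\lambda(t)\|,\qquad d_v(\mathcal C)=\sup_{f\in\mathcal C}\min_t\|u_f-u_{\lambda(t)}\|_2 .$$

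**Definition 2 (The constants)** *For $I\subset\{1,\dots,M\}$ and $k\ge1$ put*

$$\delta(I)=\left(\sum_{i\in I}\frac{s_i}{\rho_i}\prod_{j\in I\setminus\{i\}}\frac{\sqrt{s_i}+\sqrt{s_j}}{|\sqrt{s_i}-\sqrt{s_j}|}\right)^{-1},\qquad\Delta_k=\max_{|I|=2k}\delta(I),\tag{2}$$

*with $\Delta_k=0$ if $M<2k$.*

With unit weights and two eigenvalues $a<b$, writing $q=\sqrt{b/a}$, we get

$$\delta=\frac{b-a}{(\sqrt a+\sqrt b)^2(a+b)}=\frac1a\cdot\frac{q-1}{(q+1)(q^2+1)}.$$

The first denominator exceeds $8ab$. The last fraction is largest where $q^3=q^2+q+1$, with value $0.06744\ldots$. This proves the inequality in (1).

### 2.1 Two Optimal Polytopes

Let $e_r(s)$ be the $r$th elementary symmetric polynomial in $s_1,\dots,s_M$, with $e_0=1$. Define

$$\mathcal T=\operatorname{conv}\{V_0,\dots,V_M\},\qquad V_r=\nabla_s\log e_r(s).\tag{3}$$

Let $\mathcal P$ be the set of all $f$ that satisfy, for $i=1,\dots,M-1$,

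$$\begin{cases}f_{i+1}\le f_i,\\ s_if_i\le s_{i+1}f_{i+1},\\ s_i(1-s_if_i)\le s_{i+1}(1-s_{i+1}f_{i+1}).\end{cases}\tag{4}$$

The first two families are those of [13]. The third is the addition.

**Proposition 1 (Nested relaxations)** *We have $\mathcal S\subset\mathcal H\subset\mathcal T\subset\mathcal P$. The set $\mathcal T$ is a simplex with $M+1$ facets, and every polytope containing $\mathcal S$ has at least that many.*

*Proof:* Let $Q(t)=\prod_i(s_i+t)=\sum_re_rt^{M-r}$. Then

$$\lambda(t)=\nabla_s\log Q(t)=\sum_{r=0}^M\frac{e_rt^{M-r}}{Q(t)}V_r,\tag{5}$$

so $\mathcal H\subset\mathcal T$. The functions $1,\lambda_1,\dots,\lambda_M$ are linearly independent, so $\mathcal H$ has dimension $M$. This gives both statements on facets.

The inequalities (4) are transitive, so they hold for every pair $i<j$. Put $a=s_i$, $b=s_j$, $\alpha=af_i$ and $\beta=bf_j$. The inequalities for this pair read

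$$a\beta\le b\alpha,\qquad\alpha\le\beta,\qquad a(1-\alpha)\le b(1-\beta).\tag{6}$$

They describe the triangle with vertices $(1,1)$, $(a,b)/(a+b)$ and $(0,0)$. In particular, $0\le s_if_i\le1$ on $\mathcal P$.

Let $E_r$ be the elementary symmetric polynomials in the other $M-2$ eigenvalues, equal to zero for indices out of range. Then $e_r=abE_{r-2}+(a+b)E_{r-1}+E_r$, and for $f=V_r$,

$$(\alpha,\beta)=\frac{abE_{r-2}}{e_r}(1,1)+\frac{(a+b)E_{r-1}}{e_r}\cdot\frac{(a,b)}{a+b}+\frac{E_r}{e_r}(0,0).$$

This point lies in the triangle, so $V_r\in\mathcal P$. □

The next proposition compares a point of $\mathcal P$ with the path in all coordinates at once. Write $\alpha_i(t)=s_i\lambda_i(t)$.

**Proposition 2 (Coordinatewise rounding)** *Let $r_1,\dots,r_M:[0,\infty]\to[0,\infty)$ be continuous functions with*

$$r_i(t)+r_j(t)\ge|\alpha_i(t)-\alpha_j(t)|\quad\text{for all }i,j,t.$$

*Then for every $f\in\mathcal P$ there is a $t$ such that $s_i|f_i-\lambda_i(t)|\le r_i(t)$ for all $i$.*

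*Proof:* Put $\eta_i(t)=s_if_i-\alpha_i(t)$. We first show that

$$\eta_i(t)\eta_j(t)<0\quad\Longrightarrow\quad|\eta_i(t)|+|\eta_j(t)|\le|\alpha_i(t)-\alpha_j(t)|.\tag{7}$$

Since $\eta_i(0)\le0\le\eta_i(\infty)$ for all $i$, we may assume $0<t<\infty$. Take $i<j$, use the notation of (6), and put

$$D=\alpha_j(t)-\alpha_i(t)=\frac{(b-a)t}{(a+t)(b+t)}.\tag{8}$$

If $\eta_i>0>\eta_j$, then $|\eta_i|+|\eta_j|=D-(\beta-\alpha)\le D$.

If $\eta_i<0<\eta_j$, then $|\eta_i|+|\eta_j|=\beta-\alpha-D$, so we need $\beta-\alpha\le2D$. There are three cases.

- For $t\ge b$, the first inequality in (6) and $\eta_i<0$ give
$$\beta-\alpha\le\frac{b-a}a\,\alpha<\frac{b-a}{a+t}\le2D.$$
- For $t\le a$, the third inequality in (6) and $\eta_j>0$ give
$$\beta-\alpha\le\frac{b-a}a(1-\beta)<\frac{(b-a)t}{a(b+t)}\le2D.$$
- For $a\le t\le b$, the vertices of the triangle give $\beta-\alpha\le(b-a)/(a+b)$. This is at most $2D$, because $(a+t)(b+t)-2t(a+b)=(t-a)(t-b)\le0$.

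This proves (7). Now consider the open sets

$$U^\pm=\{t\in[0,\infty]:\ \pm\eta_i(t)>r_i(t)\text{ for some }i\}.$$

They are disjoint by (7) and the hypothesis. Moreover $0\notin U^+$ and $\infty\notin U^-$. Since $[0,\infty]$ is connected, some $t$ lies in neither set. □

**Theorem 1 (Optimal convex relaxation)** *Let $\mathcal C$ be any convex set containing $\mathcal S$.*

*(a) For all weights, $d(\mathcal C)\ge\Delta_1$ and $d(\mathcal H)=d(\mathcal T)=d(\mathcal P)=\Delta_1$.*

*(b) For unit weights, $d_v(\mathcal T)\le d_v(\mathcal P)\le\Delta_1\|v\|_2$ for all $v$. There is a unit vector $v$, independent of $\mathcal C$, with $d_v(\mathcal C)\ge\Delta_1$.*

*(c) For $v\ne0$, let $h$ be the largest distance from a ridge solution $u_{\lambda(t)}$ to the line $\mathbb Ru_{\lambda(0)}$. Then*

$$d_v(\mathcal T)\le d_v(\mathcal P)\le h\le\sqrt2\,d_v(\mathcal C).$$

*Proof:* All lower bounds use the points $\theta\lambda(0)$ with $0\le\theta\le1$. These lie in $\mathcal C$ because $\lambda(\infty)=0$.

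(a) The maximum of (8) is $(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$, attained at $t^*=\sqrt{ab}$. Proposition 2 therefore applies with the constants $r_i=\Delta_1s_i/\rho_i$ and gives $d(\mathcal P)\le\Delta_1$.

Conversely, let the pair $i<j$ attain $\Delta_1$. By (2) there is a $\theta\in[\alpha_i(t^*),\alpha_j(t^*)]$ with

$$\frac{\rho_i}{s_i}\big(\theta-\alpha_i(t^*)\big)=\frac{\rho_j}{s_j}\big(\alpha_j(t^*)-\theta\big)=\Delta_1 .$$

Replacing $t^*$ by a larger $t$ increases the first expression, and replacing it by a smaller $t$ increases the second. Hence $\|\theta\lambda(0)-\lambda(t)\|\ge\Delta_1$ for all $t$.

(b) The upper bound follows from (a) and the identity

$$\|u_f\|_2^2=\sum_if_i^2\|\Pi_iv\|_2^2.\tag{9}$$

For the lower bound, let $a=s_i<b=s_j$ attain $\Delta_1$. After rescaling all eigenvalues we may assume $ab=1$. Put $\sigma=a+b>2$, so that $\sigma^2\Delta_1^2=(\sigma-2)/(\sigma+2)$.

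Choose a unit vector $v$ with $\|\Pi_iv\|_2^2=a/\sigma$ and $\|\Pi_jv\|_2^2=b/\sigma$. Take $f=\lambda(0)/\sigma$, and write $q=(a+t)(b+t)=t^2+\sigma t+1$. Then

$$\begin{aligned}\sigma^2\|u_f-u_{\lambda(t)}\|_2^2&=\sigma\Big[b\big(\sigma^{-1}-\alpha_i(t)\big)^2+a\big(\sigma^{-1}-\alpha_j(t)\big)^2\Big]\\&=D^2+\big(1-b\alpha_i(t)-a\alpha_j(t)\big)^2\\&=\frac{(\sigma^2-4)t^2+(t-1)^2(t+\sigma-1)^2}{q^2}\\&=\frac{\sigma-2}{\sigma+2}+\frac{(t-1)^2\big(4q+\sigma(\sigma^2-4)\big)}{(\sigma+2)q^2}.\end{aligned}$$

The last term is nonnegative, so $d_v(\mathcal C)\ge\Delta_1$.

(c) Let $\theta(t)u_{\lambda(0)}$ be the orthogonal projection of $u_{\lambda(t)}$ onto the line. The functions $r_i(t)=|\theta(t)-\alpha_i(t)|$ are continuous and satisfy the hypothesis of Proposition 2 by the triangle inequality. So each $f\in\mathcal P$ has a $t$ with

$$|f_i-\lambda_i(t)|\le|\theta(t)\lambda_i(0)-\lambda_i(t)|\quad\text{for all }i.$$

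By (9), $d_v(\mathcal P)\le h$.

Now let $t^*$ attain $h$, and split $z=\theta\lambda(0)-\lambda(t^*)$ into its positive and negative parts $z^+,z^-$. We have $z^+=0$ at $\theta=0$ and $z^-=0$ at $\theta=1$. Hence some $\theta\in[0,1]$ gives

$$\|u_{z^+}\|_2=\|u_{z^-}\|_2=\|u_z\|_2/\sqrt2\ge h/\sqrt2 .$$

Replacing $t^*$ by a larger $t$ can only increase $z^+$, and replacing it by a smaller $t$ can only increase $z^-$. Thus $\theta u_{\lambda(0)}$ is at distance at least $h/\sqrt2$ from every ridge solution. □

The weights also cover a bounded range $0\le t\le\tau$. Indeed, $\lambda_i(t)-\lambda_i(\tau)=\rho_i/(\tilde s_i+\tilde t)$ with

$$\rho_i=\frac{\tau^2}{(s_i+\tau)^2},\qquad\tilde s_i=\frac{s_i\tau}{s_i+\tau},\qquad\tilde t=\frac{t\tau}{\tau-t}\in[0,\infty].$$

Part (a) thus gives an optimal relaxation of every subarc of the path.

### 2.2 Rounding to Several Ridges

By Theorem 1, no tightening of the relaxation brings the error below $\Delta_1$. It can be reduced by returning an average of $k$ ridge solutions. For this we work with $\mathcal H$, which has a classical semidefinite description [10]:

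$$\mathcal H=\left\{\sum_{r=0}^My_{M-r}\nabla e_r\ :\ \sum_{r=0}^My_{M-r}e_r=1,\ \ (y_{i+j})_{i,j=0}^{\lfloor M/2\rfloor}\succeq0,\ \ (y_{i+j+1})_{i,j=0}^{\lfloor(M-1)/2\rfloor}\succeq0\right\}.\tag{10}$$

This follows from (5), since the two Hankel conditions describe the closed convex cone generated by the vectors $(1,t,\dots,t^M)$, $t\ge0$. Keeping only the diagonal conditions $y_j\ge0$ gives $\mathcal T$.

We say that $z\in\mathbb R^M$ *alternates on $I$ at level $\epsilon>0$* if the numbers $\rho_iz_i$, $i\in I$, equal $\pm\epsilon$ with alternating signs.

**Proposition 3 (Longest alternating chord)** *Let $|I|=2k$. If $f,g\in\mathcal H$ and $f-g$ alternates on $I$ at level $\epsilon$, then $\epsilon\le\delta(I)$. The level $\delta(I)$ is attained by some $f\in\mathcal S_{k+1}$ and $g\in\mathcal S_k$.*

*Proof:* Put $x_i=\sqrt{s_i}$ and consider the Chebyshev–Markov function

$$T(t)=\cos\Big(2\sum_{i\in I}\arctan\frac{\sqrt t}{x_i}\Big).$$

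With $\Phi(z)=\prod_{i\in I}(x_i+z)/(x_i-z)$ we have $T(-z^2)=(\Phi(z)+\Phi(-z))/2$. So $T$ is rational in $t$, and taking residues gives

$$T(t)=1+\sum_{i\in I}\frac{c_i}{s_i+t},\qquad c_i=2s_i\prod_{j\in I\setminus\{i\}}\frac{x_j+x_i}{x_j-x_i}.$$

The $c_i$ alternate in sign, the first is positive, and $\sum_i|c_i|/\rho_i=2/\delta(I)$. Since $|T|\le1$ on $[0,\infty]$, any $f,g\in\mathcal H$ satisfy $|\sum_ic_i(f_i-g_i)|\le2$. This proves $\epsilon\le\delta(I)$.

The argument of the cosine increases from $0$ to $2k\pi$. Hence there are points $0=t_0<\dots<t_{2k}=\infty$ with $T(t_l)=(-1)^l$. Choose the polynomial $p$ of degree at most $2k-1$ for which

$$R(s)=\frac{p(s)}{\prod_{l<2k}(s+t_l)}=\sum_{l<2k}\frac{\nu_l}{s+t_l}$$

satisfies $R(s_i)=\operatorname{sign}(c_i)\,\delta(I)/\rho_i$ for $i\in I$.

The polynomial $p$ has a zero between any two consecutive interpolation points, and these are all its zeros. It is therefore positive on $(-\infty,0]$ and has a negative leading coefficient. The first fact shows that $\nu_l$ has sign $(-1)^l$. The second shows that $\nu_{2k}:=-\sum_{l<2k}\nu_l$ is positive. Consequently

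$$\sum_{l=0}^{2k}\nu_l=0,\qquad\sum_{l=0}^{2k}|\nu_l|=\sum_{l=0}^{2k}\nu_lT(t_l)=\sum_{i\in I}c_iR(s_i)=2.$$

Thus $f=\sum_{l\text{ even}}\nu_l\lambda(t_l)$ lies in $\mathcal S_{k+1}$ and $g=\sum_{l\text{ odd}}|\nu_l|\lambda(t_l)$ lies in $\mathcal S_k$. They satisfy $f_i-g_i=R(s_i)$, as required. □

To round a point $f\in\mathcal H$, we add an artificial eigenvalue $s_0\in(0,s_1)$. Let $\widehat{\mathcal H}$ be the hull for the spectrum $s_0,\dots,s_M$, and consider

$$\min\ g_0\quad\text{s.t.}\quad(g_0,g)\in\widehat{\mathcal H},\quad\|g-f\|\le\epsilon.\tag{11}$$

By (10) this is a semidefinite program.

**Theorem 2 (Exact error of rounding to $k$ ridges)** *For every spectrum, all weights and every $k\ge1$,*

$$\max_{f\in\mathcal H}\ \min_{g\in\mathcal S_k}\|f-g\|=\Delta_k .$$

*If $f\in\mathcal H$ and $\epsilon>\Delta_k$, then every minimizer of (11) has $g\in\mathcal S_k$.*

*Proof:* *Upper bound.* Let $(g_0,g)$ minimize (11). The point $f$ extends to a point of $\widehat{\mathcal H}$ that satisfies the box constraints strictly. Hence there are Lagrange multipliers $\mu_1,\dots,\mu_M$ such that $(g_0,g)$ minimizes $g_0+\sum_i\mu_ig_i$ over $\widehat{\mathcal H}$, and

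$$\rho_i(g_i-f_i)=\epsilon\operatorname{sign}(\mu_i)\quad\text{whenever }\mu_i\ne0.$$

Call the minimum value $-\mu_\infty$. The function

$$\varphi(t)=\mu_\infty+\frac1{s_0+t}+\sum_{i=1}^M\frac{\mu_i}{s_i+t}$$

is nonnegative on $[0,\infty]$, so $\mu_\infty\ge0$. It vanishes at every $t$ that has positive weight in a representation of $(g_0,g)$. It suffices to show that $\varphi$ has at most $k$ zeros in $[0,\infty]$.

Let $W$ be the number of sign changes in $(1,\mu_1,\dots,\mu_M)$, zeros omitted. If $W\ge2k$, then $g-f$ alternates on $2k$ indices at level $\epsilon>\Delta_k$, contrary to Proposition 3. Thus $W\le2k-1$.

Suppose $\varphi$ has $n$ poles. They all lie in $(-\infty,-s_0]$. Between consecutive poles whose residues have the same sign there is a zero, which gives at least $n-1-W$ zeros to the left of $-s_0$. The numerator of $\varphi$ has degree at most $n$, and at most $n-1$ if $\mu_\infty=0$. Counted with multiplicity, $\varphi$ therefore has at most $2k$ zeros in $(-s_0,\infty)$, and at most $2k-1$ if $\mu_\infty=0$.

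On the other hand, $m$ distinct zeros in $[0,\infty)$ contribute at least $2m$ to this count. Positive zeros are multiple, since $\varphi\ge0$. A simple zero at $0$ makes $\varphi$ negative just to its left, which forces another zero in $(-s_0,0)$ because $\varphi(t)\to+\infty$ as $t\downarrow-s_0$.

If $\mu_\infty>0$, then $m\le k$ and $\infty$ is not a zero. If $\mu_\infty=0$, then $m\le k-1$ and $\infty$ is one further zero. In both cases $g\in\mathcal S_k$. Letting $\epsilon\downarrow\Delta_k$ and using compactness of $\mathcal S_k$ gives the upper bound.

*Lower bound.* We may assume $M\ge2k$. Let $I$ attain $\Delta_k$, and take the extremal pair $f,g$ of Proposition 3. Suppose some $g'\in\mathcal S_k$ satisfies $\rho_i|f_i-g_i'|<\Delta_k$ for all $i\in I$. Then $g'-g$ has strictly alternating signs on $I$.

The coordinates of $g'-g$ are the values at the $s_i$ of a rational function that vanishes at infinity and has at most $2k$ poles, all simple and in $(-\infty,0]$. If there are exactly $2k$ poles, the residues sum to $1-1=0$. In every case the numerator has degree at most $2k-2$. The alternation makes it nonzero with $2k-1$ positive zeros, a contradiction. □

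For unit weights, Theorem 2 gives one $g\in\mathcal S_k$ with $\|u_f-u_g\|_2\le\Delta_k\|v\|_2$ for all $v$. Allowing $g$ to depend on $v$ gains at most a factor $\sqrt{2k}$ in the worst case: take $\|\Pi_iv\|_2^2=1/(2k)$ for $i\in I$ in the lower bound.

To estimate (2) we use two published results on products $B(x)=\prod_{l=1}^n(x-z_l)/(x+z_l)$ with all $z_l>0$.

- (Ganelius [7], see also [9]): For each $r>0$ there is a $C_r$ such that, for every $n$, some $B$ satisfies $\max_{0\le y\le1}y^r|B(y)|\le C_re^{-\pi\sqrt{rn}}$.
- (Zolotarev, see [2]): For $0<a<b$ and every $n$, some $B$ satisfies $\max_{a\le x\le b}|B(x)|^2\le4e^{-\pi^2n/\log(4b/a)}$.

**Proposition 4 (Decay of the rounding error)** *Take unit weights. There is an absolute constant $C$ such that every spectrum satisfies*

$$s_1\Delta_k\le\min\left\{Ce^{-2\pi\sqrt k},\ 4\exp\left(-\frac{\pi^2(2k-1)}{\log(16s_M/s_1)}\right)\right\}.$$

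*For every $k$, some spectrum satisfies $s_1\Delta_k\ge e^{-2\pi\sqrt k}/(2k)$.*

*Proof:* Scale so that $s_1=1$, assume $M\ge2k$, and put $n=2k-1$ and $x_i=\sqrt{s_i}$. We claim that every $B$ as above satisfies

$$\Delta_k\le2\max_i|B(x_i)|/x_i^2.\tag{12}$$

Let $A(x)=\prod_l(x+z_l)$ and $\zeta=\mathrm i\sqrt t$, so that $|B(\zeta)|=1$. Then

$$\frac1{x-\zeta}-\frac{B(x)}{B(\zeta)(x-\zeta)}$$

is a polynomial in $x$ of degree at most $n-1$, divided by $A(x)$. Taking real parts and dividing by $x>0$ gives a real polynomial $p_t$ of degree at most $n-1$ with

$$\left|\frac1{x^2+t}-\frac{p_t(x)}{xA(x)}\right|\le\frac{|B(x)|}{x^2}.$$

For $t=\infty$ take $p_t=0$. Averaging over the representations of the extremal pair $f,g$ of Proposition 3 gives a real polynomial $p$ of degree at most $n-1$ with

$$\left|f_i-g_i-\frac{p(x_i)}{x_iA(x_i)}\right|\le\frac{2|B(x_i)|}{x_i^2}.$$

If (12) failed, $p$ would alternate strictly in sign at $n+1$ points, which is impossible.

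The substitution $y=1/x$ preserves the form of $|B|$. Ganelius's result with $r=2$ and (12) thus give $\Delta_k\le2C_2e^{-\pi\sqrt{4k-2}}\le Ce^{-2\pi\sqrt k}$. Zolotarev's result on $[1,\sqrt{s_M}]$ gives the second upper bound.

For the lower bound, choose $x_1,\dots,x_{2k}\ge1$ to maximize

$$\prod_ix_i^{-2}\prod_{i<j}\frac{|x_i-x_j|}{x_i+x_j}.$$

The maximum exists, the points are distinct, and the smallest equals $1$ by scaling. Take $s_i=x_i^2$. By (2) and maximality in each variable, $\Delta_k=(\sum_i1/m_i)^{-1}$, where

$$m_i=\max_{x\ge1}\ x^{-2}\prod_{j\ne i}\frac{|x-x_j|}{x+x_j}.$$

As in Newman's argument [12], we average the logarithm over $0\le\log x\le\ell$. For each $z>0$,

$$\int_0^\infty\log\left|\frac{x-z}{x+z}\right|\frac{dx}x=-\frac{\pi^2}2,$$

and the integrand is nonpositive. Hence $\log m_i\ge-\ell-k\pi^2/\ell$. The choice $\ell=\pi\sqrt k$ gives $m_i\ge e^{-2\pi\sqrt k}$ for all $i$. □

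## 3 Tuning the Ridge with a Certificate

### 3.1 Using a Validation Criterion

For training data $(X,Y)$ take $\Omega=X^TX$ and $v=X^TY$, so that $u_{\lambda(t)}$ is the ridge regression estimator. For validation data $(X^v,Y^v)$ put

$$J(f)=\|X^vu_f-Y^v\|_2,\qquad J^*=\min_tJ(\lambda(t)),\qquad G=\|X^v\|_2\|v\|_2 .$$

We use unit weights. By (3), minimizing $J$ over $\mathcal T$ is a least squares problem in $M+1$ nonnegative weights that sum to one.

**Corollary 1 (Relaxing and rounding)**

*(a) Let $\hat f$ minimize $J$ over $\mathcal T$ or $\mathcal P$, and let $\hat t$ minimize $\|\hat f-\lambda(t)\|$. Then*

$$J(\hat f)\le J^*\le J(\lambda(\hat t))\le J(\hat f)+G\Delta_1 .$$

*(b) For every $X$ of full column rank there are $Y,X^v,Y^v$ with $G>0$ such that $J^*-\inf_{\mathcal C}J=G\Delta_1$ for every convex $\mathcal C\supset\mathcal S$.*

*(c) Let $f$ minimize $J$ over $\mathcal H$, and let $\epsilon>\Delta_k$. Then (11) returns $g\in\mathcal S_k$ with $J(g)\le J(f)+G\epsilon\le J^*+G\epsilon$.*

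*Proof:* We have $|J(f)-J(g)|\le G\|f-g\|$, so (a) and (c) follow from Theorems 1 and 2. For (b), take $v$ and $f$ from the proof of Theorem 1(b). Choose $Y$ with $X^TY=v$, and set $X^v=I$ and $Y^v=u_f$. Then $G=1$, $J(f)=0$ and $J^*=\Delta_1$. □

The value $\hat t$ can be found by bisection, since $\|\hat f-\lambda(t)\|$ is the maximum of an increasing and a decreasing function of $t$. Parts (a) and (c) hold for any convex criterion that is Lipschitz in $f$, with $G$ its Lipschitz constant. This includes the absolute loss.

### 3.2 Extension to Cross-Validation

For $L$ folds, let $\Omega$ be block diagonal with blocks $X_{(l)}^TX_{(l)}$, and let $v$ stack the vectors $X_{(l)}^TY_{(l)}$. Let $X^v$ be block diagonal with the validation designs, and let $Y^v$ stack the validation responses. Scale each validation fold by the inverse square root of its size.

Then $J(\lambda(t))^2$ is the $L$-fold CV criterion, and $s_1,\dots,s_M$ are the pooled eigenvalues, as in the coupling of [13]. Parts (a) and (c) of Corollary 1 apply unchanged. In particular, the procedure returns one explicit ridge $\gamma_0+\hat t$ common to all folds. The bounds $\Delta_1<0.0675/s_1$ and $\Delta_k\le Ce^{-2\pi\sqrt k}/s_1$ involve neither the number of folds nor the dimension.

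## 4 Examples

The following values come from the formulas above, with unit weights.

The gain over [13] comes partly from the sharper analysis and partly from the new constraints. For a spectrum $(a,b)$, the closure of the polytope of [13] contains the corner $(1/b,1/b)$. Its distance $d$ to the path is the positive solution of $2d=(b-a)(b^{-2}-d^2)$.

| Spectrum | Bound $\kappa'$ of [13, 20] | Distance $d$ of the corner | $d(\mathcal T)=\Delta_1$ |
|---|---|---|---|
| $(1,\,1.1)$ | 0.0909 | 0.0412 | 0.0113 |
| $(1,\,2)$ | 0.5000 | 0.1180 | 0.0572 |
| $(1,\,4)$ | 0.7500 | 0.0833 | 0.0667 |

As $b\to a$, the ratio $d/\Delta_1$ tends to $4$. No analysis of the earlier polytope could therefore reach the optimal constant.

For the spectrum $(1,4,16,64)$ we have $\kappa'=63/64$. The exact errors are $\Delta_1=1/15$ for one ridge, $\Delta_2=7/5025$ for two, and $\Delta_3=0$ for three.

## 5 Conclusions

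The best worst-case distance of a convex relaxation to the ridge path is $\Delta_1$, and a simplex attains it. Rounding the convex hull to $k$ ridges has exact operator-norm error $\Delta_k$, which decays root-exponentially for all dimensions and condition numbers. Two questions remain open: whether the factor $\sqrt2$ between $d_v(\mathcal T)$ and $d_v(\mathcal H)$ can be removed, and which power of $k$ is correct in Proposition 4.

## References

[1] B. Beckermann, J. Bisch, and R. Luce. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. *Numerical Algorithms*, 91, 2022.

[2] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38(4), 2017.

[3] P. C. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517, 2019.

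[4] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[5] D. Braess. *Nonlinear Approximation Theory*. Springer, 1986.

[6] G. Farin. *Curves and Surfaces for CAGD*. Morgan Kaufmann, 5th edition, 2002.

[7] T. Ganelius. Rational approximation in the complex plane and on the line. *Annales Academiae Scientiarum Fennicae, Series A I*, 2:129–145, 1976.

[8] A. E. Hoerl and R. W. Kennard. Ridge regression: biased estimation for nonorthogonal problems. *Technometrics*, 12(1), 1970.

[9] A. P. Jang and S. Haber. Numerical indefinite integration of functions with singularities. *Mathematics of Computation*, 70:205–221, 2001.

[10] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[11] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. In *ICML*, 2019.

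[12] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11:11–14, 1964.

[13] K. Pelckmans, J. A. K. Suykens, and B. De Moor. A convex approach to learning the ridge based on CV. K.U. Leuven, ESAT-SCD/SISTA.

[14] K. Pelckmans, J. A. K. Suykens, and B. De Moor. A convex approach to validation-based learning of the regularization constant. *IEEE Transactions on Neural Networks*, 18(3), 2007.

[15] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

[17] A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. *SIAM Journal on Optimization*, 30(3), 2020.

[18] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, Proposition E.14, 2026.

[19] W. T. Stephenson, Z. Frangella, M. Udell, and T. Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. arXiv:2107.09194, 2021.

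[20] D. Tran. Convex techniques for model selection. arXiv:1411.7596, 2014.
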